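# EXACT RANK REDUCTION FOR SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**From a rational solution to a rational solution of low rank**

**Abstract**

In linear and convex quadratic programming, an optimal primal-dual solution can be turned into a basic one by rational operations. The counterpart for semidefinite programming is the theorem of Barvinok and Pataki: if $m$ linear equations have a positive semidefinite solution, they have one of rank at most $\sqrt{2m}$. This theorem is false over the rationals. In this paper we determine what remains true in exact arithmetic. If the equations and one solution are defined over a subfield of the reals, then there is a solution over the same field of rank at most $\sqrt{4m+1}$. As a bound for all such fields, this is best possible to within one. For rational data and a given rational solution, we also present a randomized algorithm that finds an exactly feasible rational solution of rank at most $6\sqrt m+3$. It takes polylogarithmic time on polynomially many processors in the bit model. No nondegeneracy or strict feasibility is assumed.

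**Key words:** Basis Identification, Crossover, Semidefinite Programming, Rank Reduction, Barvinok-Pataki Bound, Rational Solutions, Sums of Squares, Parallel Algorithms.

## 1 Introduction

Interior point methods tend to return solutions of large support, whereas many applications ask for small support. For linear programming (LP) the gap is closed by Megiddo's basis identification algorithm [15]. Berkelaar, Jansen, Roos and Terlaky [3] extended it to convex quadratic programming and to sufficient linear complementarity problems. These algorithms are exact: they never leave the field generated by their input.

In semidefinite programming (SDP) the rank takes the place of the support. Consider the system

$$\langle A_i,X\rangle=b_i\quad(i=1,\dots,m),\qquad X\succeq0. \tag{1}$$

Barvinok [1] and Pataki [16] showed that if (1) is solvable, it has a solution whose rank $r$ satisfies $r(r+1)/2\le m$. The usual procedure resembles basis identification: one moves within the current face until the rank drops, and repeats. However, the ratio test is now an eigenvalue problem, so every step may enlarge the field. This cannot always be avoided. The equations $x_{11}=1$, $x_{22}=2$ have rational solutions, but rank one requires $x_{12}=\pm\sqrt2$.

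One can stay within the field by writing $X$ as a sum of matrices of rank one and applying LP basis identification to their weights. This gives rank at most $m$. We are not aware of an earlier general bound of smaller order over the rationals. In this paper we prove the following.

1. If (1) and one of its solutions are defined over a field $\mathbb F\subseteq\mathbb R$, there is a solution over $\mathbb F$ of rank at most $\sqrt{4m+1}$ (Theorem 3.1).
2. For suitable $\mathbb F$, rank $\lfloor\sqrt{4m+1}\rfloor-1$ is unavoidable. The same rank is unavoidable on rational data for deterministic strongly polynomial algorithms (Theorem 3.2).
3. From a rational solution of a rational system, a rational solution of rank at most $6\sqrt m+3$ can be found in RNC, and hence in randomized polynomial time (Theorem 4.1).

Thus staying within an arbitrary field costs asymptotically a factor of exactly $\sqrt2$ in the rank. Note that a rational solution must be given, since a solvable rational system need not have one [19].

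There are several reasons to ask for such results.

- A solution that serves as a proof has to satisfy the equations exactly. For sums of squares, its rank is the number of squares in the certificate [6].
- Under suitable regularity assumptions, interior point methods deliver rational feasible solutions that are nearly optimal [12]. With the objective added as an equation, our algorithm reduces the rank of such a solution and keeps its value.
- Already in LP, the share of crossover in the solution time has grown as interior point iterations have become more parallel [18]. The usual rank reduction procedure is sequential as well.

Approximate solutions of much smaller rank can be obtained by random projection if the $A_i$ are positive semidefinite [21]. Peyrl and Parrilo [17] make a numerical solution exact by rounding and projecting, which relies on full rank. Kaltofen et al. [11] first refine a low-rank factor by Newton's method. We use both ideas, and show how to make them succeed on every instance with $O(\sqrt m)$ columns. Our approximate solution comes from a random walk in the spirit of Lovett and Meka [14].

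The field bound and the algorithm both rest on two tools:

1. Schur complements, that is, principal pivots.
2. Dimension counts for the equations that vanish on the range of a solution. The count in Section 3 follows the tangent space argument of Terracini [22].

We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices, with $\langle S,X\rangle=\operatorname{tr}(SX)$. The Frobenius and spectral norms are $\|\cdot\|$ and $\|\cdot\|_2$. Subspaces and manifolds are denoted by calligraphic letters. A subspace is *defined over* $\mathbb F$ if it has a basis with entries in $\mathbb F$. We put $\varphi(r)=\lfloor r^2/4\rfloor$, so that $\varphi(r)\le m$ if and only if $r\le\sqrt{4m+1}$.

Section 2 collects definitions and known results. Section 3 proves the rank bound and its sharpness. Section 4 presents the algorithm, and Section 5 lists some open questions.

## 2 Schur Complements and some Known Theorems

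Only the span $\mathcal L$ of the matrices $A_i$ matters, and a given solution determines the right-hand side.

**Definition 2.1** *Let $\mathcal L\subseteq\mathbb S^n$ be a subspace and let $X\succeq0$. A* solution *of the pair $(\mathcal L,X)$ is a matrix $X'\succeq0$ such that $X'-X\perp\mathcal L$ and the range of $X'$ is contained in that of $X$.*

We can write $X=PX_0P^T$, where $X_0\succ0$ is a principal submatrix of $X$ and $P$ has full column rank, without leaving the field. The solutions of $(\mathcal L,X)$ are then the matrices $PX'P^T$, where $X'$ solves $(P^T\mathcal LP,X_0)$. Hence we may assume that $X\succ0$.

For vectors $v,w$ we put $v\cdot w=vw^T+wv^T$. For a subspace $\mathcal U\subseteq\mathbb R^n$, let $(\mathcal U)$ be the span of all $v\cdot w$ with $v\in\mathcal U$ and $w\in\mathbb R^n$. If the columns of $P$ are a basis of $\mathcal U^\perp$, then $(\mathcal U)$ is the kernel of $S\mapsto P^TSP$. The quotient $\mathbb S^n/(\mathcal U)$ is the symmetric square of $\mathbb R^n/\mathcal U$.

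**Lemma 2.1** *Let $\mathcal L$, $X\succ0$ and an $n\times k$ matrix $P$ of rank $k$ be defined over $\mathbb F$. Put $X_P=(P^TX^{-1}P)^{-1}$. If $(P^T\mathcal LP,X_P)$ has a singular solution over $\mathbb F$, then so has $(\mathcal L,X)$.*

**Proof:** The matrix $X^{-1/2}PX_PP^TX^{-1/2}$ is an orthogonal projector of rank $k$. So $X-PX_PP^T$ is positive semidefinite of rank $n-k$. Add $PX'P^T$ to it, where $X'$ is the singular solution. □

**Proposition 2.1** (cf. [8]) *Let $S^*$ have maximal rank in a subspace $\mathcal K\subseteq\mathbb S^n$. Then $x^TSy=0$ for all $S\in\mathcal K$ and $x,y\in\ker S^*$.*

**Proof:** Choose a basis in which $S^*=\operatorname{diag}(S_0,0)$ with $S_0$ nonsingular. For small $t$, the Schur complement of the leading block of $S^*+tS$ vanishes. It equals $t$ times the trailing block of $S$, plus $O(t^2)$. □

The next three results are needed only in Section 4.

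**Proposition 2.2** [10, Section 4.4] *Let $GL_n(\mathbb C)$ act on the complex symmetric matrices by $S\mapsto QSQ^T$. Their $d$-th exterior power is a direct sum of pairwise nonisomorphic irreducible representations. Each of these contains a vector of the form*

$$\bigwedge_{1\le i\le u,\ i\le j\le i+a_i}e_i\cdot e_j,\qquad a_1>\dots>a_u\ge0,\quad\sum_i(a_i+1)=d .$$

**Proposition 2.3** [5] *Let $f$ be a real polynomial of degree $d$ in $N$ variables, and let $\mathcal Z\subseteq[0,1]^N$ have measure $\lambda>0$. Then $\sup_{[0,1]^N}|f|\le(4N/\lambda)^d\sup_{\mathcal Z}|f|$.*

A computation is in NC if it takes polylogarithmic time on polynomially many processors, counting bit operations. If random bits are allowed, it is in RNC.

**Proposition 2.4** [2, 4, 7] *Determinants, characteristic polynomials, ranks, bases of kernels and ranges, and solutions of linear systems can be computed in NC for rational matrices. The roots of a rational polynomial with only real roots can be computed in NC to polynomially many bits.*

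So orthogonal projections, least norm solutions and tests for semidefiniteness are exact NC computations. A spectral decomposition of a rational symmetric matrix, with error $2^{-p}$ for polynomially bounded $p$, is available in RNC. Indeed, a small random rational perturbation of the diagonal makes the eigenvalues simple. Polynomially many bits then separate them, and the eigenvectors can be read from adjugate matrices.

## 3 Solutions of Low Rank over a Field

### 3.1 The Rank Bound

**Theorem 3.1** *Let $\mathbb F$ be a subfield of $\mathbb R$. Let $\mathcal L\subseteq\mathbb S^n$ and $X\succeq0$ be defined over $\mathbb F$, with $\dim\mathcal L\le m$. Then $(\mathcal L,X)$ has a solution over $\mathbb F$ whose rank $r$ satisfies $\lfloor r^2/4\rfloor\le m$.*

In the four lemmas below, $\mathcal L\subseteq\mathbb S^r$ and $X\succ0$ are defined over $\mathbb F$, we put $\mathcal N=\mathcal L^\perp$, and we assume

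$$\dim\mathcal L<\varphi(r). \tag{2}$$

Our aim is a singular solution over $\mathbb F$. We first find a real solution with a one-dimensional kernel. If this kernel can be moved freely, we make it rational. If not, the obstruction yields a subspace to which Lemma 2.1 applies.

Spaces of symmetric matrices that contain an element with a multiple extreme eigenvalue were studied in [9]. Here we need a simple one.

**Lemma 3.1** *There is a real solution of rank exactly $r-1$.*

**Proof:** By a real congruence we may take $X=I$. Suppose there is no such solution. Then $\mathcal N$ has the following property: if the smallest eigenvalue $\lambda$ of some $H\in\mathcal N$ is negative, it is multiple. Otherwise $I-H/\lambda$ would be a solution of rank $r-1$.

We show by induction on $r$ that a space with this property has dimension at most $\varphi(r)$. For $r\le1$ the space is zero. If it is nonzero, choose $H$ in it with smallest eigenvalue $\lambda<0$ of least possible multiplicity $d\ge2$. In a suitable orthonormal basis, $H-\lambda I=\operatorname{diag}(0,G)$ with $G\succ0$ of order $r-d$. Take any element

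$$H'=\begin{bmatrix}H_1&H_2\\H_2^T&H_3\end{bmatrix}$$

of the space. For small $t$, the smallest eigenvalue $\lambda+\mu(t)$ of $H+tH'$ still has multiplicity $d$. The corresponding Schur complement therefore vanishes:

$$tH_1-t^2H_2\,(G+tH_3-\mu(t)I)^{-1}H_2^T=\mu(t)I .$$

Letting $t\to0$ shows first that $H_1$ is a multiple of $I$, and then that $H_2G^{-1}H_2^T$ is. So if the first diagonal entry of $H_1$ and the first row of $H_2$ are zero, the first two rows of $H'$ are zero.

These are $1+r-d\le r-1$ linear conditions. The matrices satisfying them form a space of order $r-2$ with the same property. Hence the dimension is at most $r-1+\varphi(r-2)=\varphi(r)$.

On the other hand, (2) gives $\dim\mathcal N>r(r+1)/2-\varphi(r)\ge\varphi(r)$, a contradiction. □

For $v\in\mathbb R^r$ define

$$\mathcal K(v)=(\mathcal Nv)^\perp=\{w:\ v\cdot w\in\mathcal L\}.$$

**Lemma 3.2** *Suppose there is no singular solution over $\mathbb F$. Then there is a connected analytic submanifold $\mathcal V\subset\mathbb R^r\setminus\{0\}$, locally invariant under scaling, whose tangent spaces $\mathcal T_v$ satisfy*

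$$\mathcal T_v\oplus\mathcal K(v)=\mathbb R^r,\qquad\mathcal K(v)\ne0\qquad(v\in\mathcal V). \tag{3}$$

**Proof:** Let $\mathcal M$ be the set of real solutions of rank $r-1$, which is nonempty by Lemma 3.1. Let $X'\in\mathcal M$ have unit kernel vector $v$. Near $X'$, the smallest eigenvalue and its eigenvector are analytic. Moreover,

$$X-X'\in\mathcal N,\qquad v^T(X-X')v>0 . \tag{4}$$

So $\mathcal M$ is an analytic hypersurface of $X+\mathcal N$, with tangent space $\{H\in\mathcal N:v^THv=0\}$ at $X'$. We work near a point of $\mathcal M$ at which $\dim\mathcal Nv$ is maximal, and hence locally constant.

Consider the map $(X',t)\mapsto t\,v(X')$ for $t$ near $1$. Differentiating $X'v=0$ shows that the image of its differential is

$$\mathcal T_v=\{v':\ X'v'\in\mathcal Nv\}.$$

The range of $X'$ is $v^\perp$, and $\mathcal Nv\not\subseteq v^\perp$ by (4). Hence $\dim\mathcal T_v=\dim\mathcal Nv$. The map thus has constant rank, and the image of a suitable neighbourhood is a manifold $\mathcal V$ of the stated kind.

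If $w\in\mathcal T_v\cap\mathcal K(v)$, then $w^TX'w=0$, so $w$ is a multiple of $v$. By (4) we have $v\notin\mathcal K(v)$, so $w=0$. This proves the direct sum in (3).

Finally, suppose $\mathcal K(v)=0$. Then $H\mapsto Hv$ maps $\mathcal N$ onto $\mathbb R^r$. Choose $\tilde v$ close to $v$ and $\tilde X\in X+\mathcal N$ close to $X'$, both over $\mathbb F$. The least norm $H\in\mathcal N$ with $H\tilde v=-\tilde X\tilde v$ is small and defined over $\mathbb F$. So $\tilde X+H$ has $r-1$ positive eigenvalues and annihilates $\tilde v$. It is a singular solution over $\mathbb F$, contrary to the assumption. □

**Definition 3.1** *For a subspace $\mathcal U\subseteq\mathbb C^r$ of dimension $u$, let $g(\mathcal U)=\dim(\mathcal L\cap(\mathcal U))$, with all spans taken over $\mathbb C$. We call $\mathcal U$* critical *if $0<u\le r/2$ and $g(\mathcal U)\ge u(r-u)$. A real subspace is critical if its complexification is.*

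**Lemma 3.3** *If there is no singular solution over $\mathbb F$, then there is a critical subspace.*

**Proof:** Take $\mathcal V$ from Lemma 3.2. The pairs $(v,w)$ with $v\in\mathcal V$ and $w\in\mathcal K(v)$ form a connected analytic manifold $\mathcal P$ of dimension $r$. Let $\mathcal W\subseteq\mathcal L$ be the span of their products $v\cdot w$. By differentiation, $\mathcal W$ contains

$$v'\cdot w+v\cdot w' \tag{5}$$

for every $(v',w')$ in the tangent space $\mathcal T$ of $\mathcal P$ at $(v,w)$. The space $\mathcal T$ projects onto $\mathcal T_v$ with kernel $0\times\mathcal K(v)$. By scaling, it contains $(v,-w)$.

Let $\mathcal E$ be a subspace modulo which $v$ and $w$ are independent. If (5) lies in $(\mathcal E)$, then $v'\equiv\alpha v$ and $w'\equiv-\alpha w$ modulo $\mathcal E$, for some $\alpha$. By (3),

$$\dim\big(\mathcal T\cap(\mathcal E\times\mathcal E)\big)\le\dim(\mathcal T_v\cap\mathcal E)+\dim(\mathcal K(v)\cap\mathcal E)\le\dim\mathcal E .$$

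So modulo $(\mathcal E)$, the matrices (5) span at least $r-1-\dim\mathcal E$ dimensions.

Let $q$ be the largest number of pairs $(v_j,w_j)\in\mathcal P$ whose $2q$ vectors are independent. By (3), $q\ge1$. Let $\mathcal U_1$ be the span of $\mathcal V$, and $\mathcal U_2$ the span of all $\mathcal K(v)$ with $v\in\mathcal V$. On the connected analytic manifold $\mathcal P^q$, finitely many ranks can be maximized simultaneously. So we may choose the independent pairs such that the rank of the $w_j$ modulo $\mathcal U_1$ and the rank of the $v_j$ modulo $\mathcal U_2$ are both maximal. By (3), each $\mathcal K(v)$ projects onto $\mathbb R^r/\mathcal U_1$, and $\mathcal V$ projects onto an open subset of $\mathbb R^r/\mathcal U_2$. The two ranks are therefore

$$\min\{q,\ r-\dim\mathcal U_i\},\qquad i=1,2 . \tag{6}$$

Now let $\mathcal E$ be the span of the $q$ pairs. Applying the above count to each pair, modulo the span of its predecessors, gives

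$$\dim(\mathcal W\cap(\mathcal E))\ge\sum_{j=1}^q(r+1-2j)=q(r-q). \tag{7}$$

In particular $2q<r$, by (2). We distinguish two cases.

*Case 1: $\mathcal U_i\subseteq\mathcal E$ for $i=1$ or $i=2$.* Put $u=\dim\mathcal U_i$. By (6), $2q=u+\min\{q,r-u\}$. Since $2q<r$, this gives $u=q$. Clearly $\mathcal W\subseteq(\mathcal U_i)$, so $\mathcal U_i$ is critical by (7).

*Case 2: neither inclusion holds.* By analyticity, $v,w\notin\mathcal E$ on a nonempty open subset of $\mathcal P$. For such $v$, the maximality of $q$ gives $\mathcal K(v)\subseteq\mathcal E+\mathbb Rv$. This has two consequences. First, $v\cdot w$ is a nonzero multiple of $v\cdot v$ modulo $(\mathcal E)$. Second, $\mathcal T_v+\mathcal E=\mathbb R^r$ by (3), so these $v$ fill an open subset of $\mathbb R^r/\mathcal E$. Hence $\mathcal W$ projects onto $\mathbb S^r/(\mathcal E)$. With (7) we obtain

$$\dim\mathcal L\ge q(r-q)+\tfrac12(r-2q)^2\ge r^2/4 ,$$

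which contradicts (2). □

The subspace just found need not be defined over $\mathbb F$. The next lemma repairs this.

**Lemma 3.4** *If there is a critical subspace, then there is one defined over $\mathbb F$.*

**Proof:** Write $\psi(x)=x(r-x)$. Let $\mathcal U$ be critical of least dimension $u$. Let $\mathcal U'$ be critical of dimension $u'$, with $\mathcal U\not\subseteq\mathcal U'$. We claim that $\mathcal U+\mathcal U'$ is critical.

Let $\mathcal I=\mathcal U\cap\mathcal U'$ have dimension $i$, and put $a=u-i$ and $b=u'-i$. By the minimality of $u$, $g(\mathcal I)\le\psi(i)$. In a basis adapted to both subspaces, $(\mathcal U)$ and $(\mathcal U')$ are spanned by products of basis vectors. This shows that $(\mathcal I)$ has codimension $ab$ in $(\mathcal U)\cap(\mathcal U')$. Therefore

$$g(\mathcal U+\mathcal U')\ge\psi(u)+\psi(u')-\psi(i)-ab=\psi(u')+a(r-u-u'). \tag{8}$$

Since $u\le u'$, the right-hand side is at least $\psi(u'+a)$.

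It remains to show that $u'+a\le r/2$. Put $x=r/2-u'\ge0$. If $a>x$, then (8) gives $\dim\mathcal L\ge r^2/4-x^2+2x^2$, contradicting (2). This proves the claim.

By the claim, the sum of all critical subspaces of dimension $u$ is critical. Every automorphism of $\mathbb C$ fixing $\mathbb F$ preserves $\mathcal L$, hence this sum, and hence its reduced echelon basis. The fixed field of these automorphisms is $\mathbb F$. □

**Proof of Theorem 3.1:** We first show by induction on $r$ that (2) implies the existence of a singular solution over $\mathbb F$. For $r=1$, (2) cannot hold. Let $r\ge2$ and suppose there is no such solution. Lemmas 3.3 and 3.4 give a critical subspace $\mathcal U$ of dimension $u$, defined over $\mathbb F$. Let the columns of $P$ be a basis of $\mathcal U^\perp$ over $\mathbb F$. Then

$$\dim P^T\mathcal LP=\dim\mathcal L-g(\mathcal U)<\varphi(r)-u(r-u)=\varphi(r-2u)\le\varphi(r-u).$$

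The induction hypothesis and Lemma 2.1 now give a singular solution over $\mathbb F$, a contradiction.

For the theorem, take a solution over $\mathbb F$ of least rank $r$ and restrict the pair to its range. If $m<\varphi(r)$, the preceding paragraph gives a solution of smaller rank. □

The following consequence is the counterpart, for arbitrary real fields, of a bound of Choi, Lam and Reznick [6].

**Corollary 3.1** *Let $f=\sum_ic_if_i^2$, where the $c_i\in\mathbb F$ are positive and the $f_i\in\mathbb F[x_1,\dots,x_k]$ have degree at most $d$. Then $f$ has such a representation with at most $\sqrt{4m+1}$ terms, where $m=\binom{k+2d}{k}$.*

**Proof:** The Gram matrices of $f$ are described by $m$ linear equations. Apply Theorem 3.1, and diagonalize the resulting matrix by a congruence over $\mathbb F$. □

### 3.2 Sharpness of the Bound

**Theorem 3.2** *Let $m\ge1$ and $r=\lfloor\sqrt{4m+1}\rfloor-1$.*

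1. *There are a field $\mathbb F\subset\mathbb R$ and a pair $(\mathcal L,X)$ over $\mathbb F$, with $\dim\mathcal L\le m$, all of whose solutions over $\mathbb F$ have rank $r$.*
2. *Consider a deterministic algorithm that applies only arithmetic operations and comparisons to its input and to rational constants, with the number of steps bounded in terms of the dimensions. It cannot find a solution of rank below $r$ for all rational pairs with $\dim\mathcal L\le m$.*

**Proof:** Let $X=\operatorname{diag}(t_1,\dots,t_r)$ with all $t_i>0$. Split it into diagonal blocks $D_1,D_2$ of orders $\lceil r/2\rceil$ and $\lfloor r/2\rfloor$. Let the equations fix all entries of these two blocks. Their number is $\varphi(r+1)\le m$.

Suppose a symmetric matrix with these diagonal blocks and off-diagonal block $B$ annihilates $z=(x,y)$. Then $x^TD_1x=-x^TBy=y^TD_2y$, that is,

$$\sum_i\pm\,t_iz_i^2=0 . \tag{9}$$

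Take the $t_i$ algebraically independent and let $\mathbb F=\mathbb Q(t_1,\dots,t_r)$. If $z\in\mathbb F^r$, we may assume its entries are polynomials. The leading monomial of a nonzero term $t_iz_i^2$ has odd degree in $t_i$ and even degree in the other variables. These monomials are distinct, so (9) forces $z=0$. This proves part 1.

For part 2, run the algorithm on this family with positive rational $t$. There are finitely many computation paths, so one of them is followed by a Zariski dense set of inputs. On this path the output is a fixed matrix of rational functions of $t$. Its diagonal blocks are identically $D_1$ and $D_2$, and its determinant is identically zero. We have just shown that no such matrix exists. □

## 4 Rank Reduction (RR) Algorithm

### 4.1 Rank Reduction

The proof of Theorem 3.1 lowers the rank step by step and does not control the size of the numbers. The algorithm instead builds an approximate solution of low rank and corrects it once, at the end.

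Let $\mathcal L$ and $X$ be rational, with total bit length $\ell$. We restrict to the range of $X$, compute an $LDL^T$ factorization from minors, and scale by powers of two. These are NC computations. So we may assume $I\preceq X\preceq4I$, and also $n\ge2$ and $1\le m=\dim\mathcal L\le n^2$. Let $\Pi$ be the orthogonal projection onto $\mathcal L$, and put $s=\lceil\sqrt m\,\rceil$.

**Algorithm 4.1** RANK REDUCTION ALGORITHM

**Phase I: Reserving columns.** Draw a rational matrix $Y_0$ with at most $1.6\sqrt m$ columns such that $Y_0Y_0^T\preceq I$ and

$$\|SY_0\|\ge\sigma\|S\|\quad\text{for all }S\in\mathcal L, \tag{10}$$

where $\sigma=2^{-O(\log^2n)}\le1$.

**Phase II: Approximate reduction.** Compute a rational matrix $R_0$ with $2s$ columns such that

$$\|\Pi(X-Y_0Y_0^T-R_0R_0^T)\|\le\sigma^2/32 .$$

**Phase III: Fixing a generic range.**

1. Let $R=R_0+\eta G$, where the entries of $G$ are random in $\{1,\dots,16m\}$.
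2. Compute a basis of $\mathcal K=\{S\in\mathcal L:R^TSR=0\}$. Let $S^*$ be a combination of this basis with random coefficients in $\{1,\dots,8n\}$.
3. Let the columns of $C$ and $D$ be bases of the range and the kernel of $S^*$.

Here $\eta>0$ and the scale of $C$ are chosen so small that $\|RR^T-R_0R_0^T\|+\|CC^T\|\le\sigma^2/32$.

**Phase IV: Refinement.** By Newton's method, starting at $Y_0$, compute a rational $Y$ of the same format such that

$$E=\Pi(X-YY^T-RR^T-CC^T)$$

satisfies $\|E\|\le2^{-p}$. The precision $p$ is polynomial in $\ell$ and is specified in the proof of Theorem 4.1.

**Phase V: Exact correction.**

1. Write $E=CE_1C^T+CE_2D^T+DE_2^TC^T+DE_3D^T$, and put
$$\hat C=C+DE_2^T(I+E_1)^{-1},\qquad E'=D\big(E_3-E_2^T(I+E_1)^{-1}E_2\big)D^T .$$
2. Let $Z$ be the symmetric matrix of least norm with $\Pi(RZR^T)=\Pi E'$.
3. Return
$$\hat X=YY^T+\hat C(I+E_1)\hat C^T+R(I+Z)R^T .$$

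Some comments may help. Changing $Z$ is a linear correction that does not increase the rank, but it cannot affect the equations in $\mathcal K$. We will show that all matrices in $\mathcal K$ have low rank, so the Schur complement in Phase V takes care of them. These corrections may be very badly conditioned, which is why the residual must first be made exponentially small. The reserved columns allow Newton's method to do this in few steps.

### 4.2 Exactness and Parallel Complexity of the RR-algorithm

**Theorem 4.1** *Let rational matrices $A_1,\dots,A_m\in\mathbb S^n$ and a rational $X\succeq0$ be given. There is an RNC algorithm that, with probability at least $1/2$, returns a rational $\hat X\succeq0$ such that*

$$\langle A_i,\hat X\rangle=\langle A_i,X\rangle\quad(i=1,\dots,m),\qquad\operatorname{rank}\hat X\le6\sqrt m+3,$$

*and the range of $\hat X$ is contained in that of $X$. Otherwise it reports failure.*

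We prove one lemma for each of the first four phases. The point of the first is that $\sigma$ does not depend on $\mathcal L$.

**Lemma 4.1** *A matrix $Y_0$ as required in Phase I can be drawn in RNC, with success probability at least $3/4$.*

**Proof:** Let $\mathcal L'\subseteq\mathbb S^n$ have an orthonormal basis $S_1,\dots,S_d$. Let $Y$ be an $n\times\rho$ matrix with $\lfloor\sqrt{2d}\rfloor\le\rho\le2n$. The quadratic form $S\mapsto\|SY\|^2$ on $\mathcal L'$ has determinant

$$\Delta(Y)=\|S_1Y\wedge\dots\wedge S_dY\|^2=\sum_J|f_J(Y)|^2 .$$

Here the $f_J$ are the $d\times d$ minors of the $n\rho\times d$ matrix with columns $S_iY$. They are homogeneous of degree $d$ in $Y$.

First let $Y$ have independent standard complex Gaussian entries. The map $S_1\wedge\dots\wedge S_d\mapsto S_1Y\wedge\dots\wedge S_dY$ is linear, so its expected squared norm is a Hermitian form on the exterior power. This form is invariant under $S\mapsto QSQ^T$ for unitary $Q$. By Proposition 2.2 and Schur's lemma, the irreducible summands are orthogonal for it, and on each it is a multiple of the squared norm.

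We evaluate the form at the vectors listed in Proposition 2.2. There $u(u+1)/2\le d$, so $u\le\rho$. If the first columns of $Y$ are $e_1,\dots,e_u$, the matrices $(e_i\cdot e_j)Y$ are independent. So some minor is a nonzero polynomial with integer coefficients. For $f=\sum_\alpha c_\alpha Y^\alpha$ we have $\mathbb E|f|^2=\sum_\alpha\alpha!\,|c_\alpha|^2$. The form thus has value at least $1$ at a vector of squared norm at most $2^d$. It follows that

$$\mathbb E\,\Delta(Y)\ge2^{-d}\qquad\text{for every }\mathcal L'.$$

There are at most $(n\rho)^{2d}$ pairs $(J,\alpha)$, and $\alpha!\le d^d$. So some $f_J$ has a coefficient with $|c_\alpha|\ge n^{-O(d)}$. Its finite difference of order $\alpha$ with step $1/d$ equals $\alpha!\,c_\alpha d^{-d}$. Hence $|f_J|\ge|c_\alpha|(2d)^{-d}$ somewhere on the unit cube.

Now let $Y$ be uniform on the unit cube. By Proposition 2.3, $\Delta(Y)\ge n^{-O(d)}$ with probability at least $1-1/(4n)$. All eigenvalues of the form $\|SY\|^2$ are at most $2n^2$. So at most $d/100$ of them lie below $n^{-2c}$, for an absolute constant $c$. Let $\mathcal L''$ be the span of the corresponding eigenvectors. Then

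$$\operatorname{dist}(S,\mathcal L'')\le n^c\|SY\|\qquad(S\in\mathcal L'). \tag{11}$$

We apply this to $\mathcal L$, then to the resulting $\mathcal L''$ with fresh columns, and so on. At stage $j=0,1,\dots$ the dimension is at most $m/100^j$, and we use $\lfloor\sqrt{2m/100^j}\rfloor$ columns. There are $O(\log n)$ stages, and at most $n$. The total number of columns is at most $\frac{10}9\sqrt{2m}<1.6\sqrt m$.

Suppose that the later columns $Y'$ satisfy $\|S\|\le\kappa\|SY'\|$ on $\mathcal L''$. Then (11) gives

$$\|S\|\le\kappa\|SY'\|+(1+\kappa\|Y'\|_2)\,n^c\|SY\|\qquad(S\in\mathcal L').$$

So each stage loses a factor $n^{O(1)}$. Dividing all columns by $2n$ yields (10) and $Y_0Y_0^T\preceq I$. Up to a factor of two in $\sigma$, both properties survive truncation of the entries to $O(\log^2n)$ bits. Only these bits have to be drawn. □

**Lemma 4.2** *Let $0\preceq X_1\preceq4I$ be rational and let $0<\delta<1$. With high probability, $O(\log n\,\log(n/\delta))$ RNC steps yield a rational $R_0$ with $2s$ columns such that $\|\Pi(X_1-R_0R_0^T)\|\le\delta$ and $\|R_0\|^2\le4n+1$.*

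**Proof:** Let $\mathcal L^+=\mathcal L+\mathbb RI$. We maintain a rational $n\times r$ matrix $W$ such that $WW^T$ and $X_1$ have nearly the same projection onto $\mathcal L^+$. Initially $r=n$ and $W$ approximates $X_1^{1/2}$. The accumulated error will stay below $\delta/n$. Since $I\in\mathcal L^+$, this keeps $\|W\|^2\le4n+1$.

Suppose $r>2s$. The space

$$\{H\in\mathbb S^r:\ WHW^T\perp\mathcal L^+\}$$

has dimension at least $r(r+1)/2-m-1\ge r^2/4$. Let $H_0$ be the projection onto it of a random symmetric sign matrix. Then $\mathbb E\|H_0\|^2\ge r^2/4$ and $\|H_0\|^2\le r^2$. So $\|H_0\|^2\ge r^2/8$ with probability at least $1/7$.

For a unit vector $x$, the number $x^TH_0x$ is a sum of independent signs whose squared coefficients add up to at most $2$. It exceeds $4\sqrt r$ in absolute value with probability at most $2e^{-4r}$. A $\frac14$-net of the sphere with at most $9^r$ points gives $\|H_0\|_2\le8\sqrt r$ with probability at least $0.99$. We make many trials in parallel and keep one that has both properties.

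Put $H=\pm H_0/(16\lceil\sqrt r\,\rceil)$, with the sign chosen so that $\operatorname{tr}H\le0$. Then $\|H\|_2\le1/2$ and

$$\ln\det(I+H)\le\operatorname{tr}H-\tfrac13\|H\|^2\le-2\gamma r$$

for an absolute constant $\gamma>0$. Replace $W$ by $W(I+H)^{1/2}$, rounded. Apart from rounding, the projection of $WW^T$ onto $\mathcal L^+$ is unchanged.

After $T$ such steps, $W$ has been multiplied by a matrix $B$ with $|\det B|\le e^{-\gamma rT}$ and with all singular values in $[e^{-T},e^T]$. At least $\gamma r/2$ of these singular values are at most $e^{-\gamma T/2}$, since otherwise the determinant would be larger. So, up to rounding, the new $W$ has $\lceil\gamma r/2\rceil$ singular values that are at most $\sqrt{4n+1}\,e^{-\gamma T/2}$. We remove them by an approximate spectral decomposition of $W^TW$. This lowers $r$ by a constant factor.

After $O(\log n)$ repetitions we have $r\le2s$, and we pad $W$ with zero columns. Taking $T=O(\log(n/\delta))$ large enough, and rounding to $O(T)$ bits, keeps the sum of all errors below $\delta/n$. □

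**Lemma 4.3** *In Phase III, with probability at least $3/4$, we have $\operatorname{rank}S^*<2s$ and $D^TSD=0$ for all $S\in\mathcal K$.*

**Proof:** Let $S$ be a complex symmetric matrix of rank at least $2s$. We claim that the cone

$$\mathcal Z_S=\{R\in\mathbb C^{n\times2s}:R^TSR=0\}$$

has codimension at least $s^2$. After a congruence, the leading block of $S$ of order $2s$ is the identity. Intersect $\mathcal Z_S$ with the linear space of matrices that vanish outside their leading square block $R_1$. There $R_1^TR_1=0$, so $\operatorname{rank}R_1\le s$. This condition has codimension $s^2$ in the linear space. Every component of $\mathcal Z_S$ contains the origin, so its codimension cannot increase under the intersection. The claim follows.

The projective space of the complexification of $\mathcal L$ has dimension $m-1<s^2$. Hence the union of the $\mathcal Z_S$, over its elements of rank at least $2s$, lies in a proper subvariety. For $R$ outside this subvariety, every element of $\mathcal K$ has rank below $2s$.

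The same holds at every $R$ where the linear map $S\mapsto R^TSR$ on $\mathcal L$ has maximal rank. Indeed, near such an $R$ the kernel $\mathcal K$ varies continuously, and rank does not increase in a limit.

Maximal rank is guaranteed by the nonvanishing of a nonzero polynomial of degree at most $2m$ in $G$. By [20], it occurs with probability at least $7/8$. Similarly, $S^*$ has maximal rank in $\mathcal K$ with probability at least $7/8$. Now apply Proposition 2.1. □

**Lemma 4.4** *Phase IV takes $O(\log p)$ NC steps.*

**Proof:** Let $F_t=\Pi(X-Y_tY_t^T-RR^T-CC^T)$ and $\varepsilon_t=\|F_t\|/\sigma^2$. Phases II and III give $\varepsilon_0\le1/16$. We stop as soon as $\varepsilon_t\le2^{-p}$.

As long as $\|Y_t-Y_0\|\le\sigma/2$, (10) gives $\|SY_t\|\ge\sigma\|S\|/2$ on $\mathcal L$. The operator

$$S\mapsto\Pi(SY_tY_t^T+Y_tY_t^TS)$$

on $\mathcal L$ has quadratic form $2\|SY_t\|^2$, so it is invertible. Let $S$ be the preimage of $F_t$, and put $Y_{t+1}=Y_t+SY_t$. From $2\|SY_t\|^2=\langle S,F_t\rangle$ we get $\|SY_t\|\le\sigma\varepsilon_t$. Also $F_{t+1}=-\Pi(SY_tY_t^TS)$, so $\varepsilon_{t+1}\le\varepsilon_t^2$.

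Round $Y_{t+1}$ to $O(p+\log^2n)$ bits, so that $Y_{t+1}/\sigma$ and $\varepsilon_{t+1}$ change by at most $2^{-2p}$. Then $\varepsilon_{t+1}\le2\varepsilon_t^2\le\varepsilon_t/8$. The total movement is at most $2\sigma\sum_t\varepsilon_t<\sigma/2$, as required. Since $2\varepsilon_{t+1}\le(2\varepsilon_t)^2$, there are $O(\log p)$ steps. □

**Proof of Theorem 4.1:** By Lemmas 4.1 to 4.3, Phases I to III succeed together with probability at least $1/2$. Since $\log(1/\sigma)=O(\log^2n)$, they take polylogarithmically many RNC steps. The matrices $R$, $C$ and $D$ have bit length polynomial in $\ell$.

The matrix $[C\ D]$ is nonsingular, because $S^*$ is real symmetric. So $E_1,E_2,E_3$ are linear functions of $E$. Multiplying out gives

$$\hat C(I+E_1)\hat C^T=CC^T+E-E'. \tag{12}$$

By Lemma 4.3, $E'$ is orthogonal to $\mathcal K$, and so is $\Pi E'$. The space $\mathcal K$ is the kernel of the adjoint of $Z\mapsto\Pi(RZR^T)$. Hence the equation for $Z$ is solvable, and its least norm solution is a linear function of $E'$.

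Both linear functions are rational and depend only on $\mathcal L,R,C,D$. Their norms are therefore at most $2^h$, for some $h\ge1$ that is polynomial in $\ell$ and independent of $p$. Enlarge $h$ so that also $\|D\|\le2^h$, and take $p=4h+4$. Then $\|E_i\|\le2^{h-p}\le1/2$, $\|E'\|\le2^{3h+1-p}$ and $\|Z\|\le1/2$. So $I+E_1$ and $I+Z$ are positive definite, and $\hat X\succeq0$.

By (12) and the definitions of $E$ and $Z$,

$$\Pi\hat X=\Pi(YY^T+CC^T+RR^T)+E-\Pi E'+\Pi E'=\Pi X .$$

Thus $\hat X$ is a rational solution. Its rank is at most

$$1.6\sqrt m+(2s-1)+2s\le5.6\sqrt m+3 .$$

Phase IV takes $O(\log\ell)$ NC steps by Lemma 4.4, and Phase V takes a constant number. All numbers have polynomial length. Finally we undo the initial congruence and test the asserted properties exactly, reporting failure if one of them does not hold. □

If $X$ is optimal for a semidefinite program with constraints (1), then so is $\hat X$. Indeed, by the range condition, $X$ can be moved a little along $\hat X-X$ in both directions.

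## 5 Summary and Subjects of Further Research

We have shown that rank reduction for SDP can be carried out exactly, like basis identification for linear and quadratic programming. Given a solution over a subfield of the reals, rank $\sqrt{4m+1}$ is attainable over that field, and for general fields this is sharp to within one. Given a rational solution, rank $6\sqrt m+3$ is attainable in RNC. The solutions obtained need not be extreme points, since there may be no extreme point over the field.

Three questions remain open. First, the example of Theorem 3.2 uses transcendental numbers. Over $\mathbb Q$ we only know that the best constant in front of $\sqrt m$ lies between $\sqrt2$ and $2$; the lower value comes from fixing all entries of $X$. Second, we do not know whether the rank of Theorem 3.1 can be reached in polynomial time. Third, the number of Newton steps in Phase IV grows logarithmically with the bit length. It would be interesting to reach rank $O(\sqrt m)$ by a strongly polynomial algorithm, which would complete the analogy with [3, 15].
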